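# Linear-Quadratic Mean-Field Type Stackelberg Differential Games: When Time Inconsistencies Cancel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precommitted open-loop plan of a Stackelberg leader is in general time inconsistent, because the follower anticipates it. Nonexponential discounting and mean-field terms are two further sources of time inconsistency. We ask whether these sources can cancel, so that one continuous state feedback generates the leader's globally optimal plan from every initial pair. Such a leader is called credible.

For scalar games with uncontrolled diffusion and positive terminal weights, a discounting leader is credible exactly when his discount function solves a renewal equation and his terminal weight is matched to it. With noise, his mean-field weights and the follower's mean-field state weights must also vanish. In the stationary case, a follower who mixes $N$ exponentials requires a leader who mixes $N+1$, and every hyperbolic discount function is credible against some follower.

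For nondegenerate scalar games with controlled diffusion and a follower without mean-field state weights, a credible leader never acts if only one control enters the diffusion. If both do, we find all credible leaders whose gains and closed-loop volatility vanish nowhere. All of them need mean-field terms. For deterministic games of any dimension, we construct credible leaders against sufficiently weak followers under a simple-spectrum condition.

**Index Terms.** Stackelberg differential games, time consistency, nonexponential discounting, mean-field stochastic systems, renewal equation.

## I. Introduction

An optimal plan is time consistent if a decision maker who solves his problem again later, from the state he has reached, chooses to continue it. Strotz [2] showed that this property singles out the exponential among discount functions of the delay. In linear-quadratic (LQ) control, two causes of its failure have been studied in depth [3], [4]:

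1. the weights depend on the initial time, as under nonexponential discounting;
2. conditional expectations (mean-field terms) enter the cost nonlinearly.

A Stackelberg game has a third, strategic cause [5], [6]. The follower anticipates the leader's plan, so a promised action has an effect before it is taken. When the time to act arrives, that effect is sunk. Precommitted solutions of the stochastic LQ game were obtained in [7], [8]. Even the scalar deterministic game with constant positive weights is time inconsistent [9, Example 1.1].

The usual remedy replaces global optimality by an equilibrium between the leader's successive selves. Moon and Yang [1] did this for a game in which all three causes are present. Later work treats discrete time [10], general forward-backward systems [11] and closed-loop information [9].

A second line of work finds special structures or policy instruments for which the strategic cause is absent, for instance because the leader cannot influence the follower's costate [12]–[14]. Choosing a planner's preferences in order to deal with inconsistency is also an old idea [15], [16]. In [17], the continuation objective is modified by a multiplier that records past promises.

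### A. Problem Statement and Main Results

The model of [1] contains all three causes, which suggests a question: *can they cancel?* We look for leaders in that model whose precommitted plan is time consistent although the follower does anticipate it. Their preferences refer only to the future and carry no record of past promises. We call these leaders credible (Definition 1). To our knowledge, the question has not been considered before.

The results are as follows. The state equation has constant coefficients throughout.

(i) For scalar games with uncontrolled diffusion and positive terminal weights, we characterize all credible leaders (Proposition 3). For discounting leaders, this gives a Stackelberg counterpart of Strotz's theorem, with the exponential replaced by the solution of a renewal equation (Theorem 1). If the follower's running state weight is positive, credibility *requires* present bias.

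(ii) In stationary games of this class, a follower who mixes $N$ exponentials requires a leader who mixes $N+1$. The variance of the leader's discount rate is fixed by the follower alone. Every hyperbolic discount function is credible against some follower (Corollary 1).

(iii) For scalar games with controlled diffusion, we assume a nondegeneracy condition and a follower with a positive terminal weight and no mean-field state weights. If only one control enters the diffusion, a credible leader never acts. If both do, we give all credible leaders with nowhere vanishing gains and volatility, and a sufficient condition for their existence on every horizon. Here mean-field terms produce the cancellation (Theorem 2).

(iv) For deterministic games of any dimension, positive definite weights that satisfy a simple-spectrum condition can be made credible by a small correction, provided the follower is sufficiently weak (Theorem 3).

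A credible plan is also an equilibrium in the sense of [1, Definition 2]. Unlike the equilibria of [1], [10], [11], it resists every deviation of the leader, not only local ones. Results (i)–(iii) assume neither a short horizon nor the solvability of a Riccati differential equation (RDE).

Renewal equations for discount functions arise in another context, altruism toward future selves [18], and their solutions are related to Kingman's $p$-functions [19]. Mixtures of two exponentials are used as a model of present bias in [20].

Section II states the problem. Section III treats the follower and derives the leader's optimality system. Section IV contains the main results, Section V gives examples, and Section VI concludes. Two longer proofs are in the appendices.

*Notation:* $W$ is a one-dimensional Brownian motion with augmented filtration $\{\mathcal F_s\}$, and $\mathbb E_s=\mathbb E[\cdot|\mathcal F_s]$. We write $|x|_S^2=x^\top Sx$ and $\operatorname{skew}X=(X-X^\top)/2$. A hat denotes the sum of a weight and its mean-field counterpart, as in $\hat Q=Q+\bar Q$. BSDE stands for backward stochastic differential equation.

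## II. Problem Statement

The state $x\in\mathbb R^n$ satisfies
$$
dx=(Ax+B_1u+B_2v)\,ds+(Cx+D_1u+D_2v)\,dW,\qquad x(t)=x_0, \tag{1}
$$
on $[t,T]$. The leader's control $u$ and the follower's control $v$ are adapted and square integrable. With $u_1=u$ and $u_2=v$, the costs are those of [1]:
$$
\begin{aligned}
J_i=\mathbb E_t\Big[&\int_t^T\big(|x|^2_{Q_i(s,t)}+|\mathbb E_tx|^2_{\bar Q_i(s,t)}+|u_i|^2_{R_i(s,t)}+|\mathbb E_tu_i|^2_{\bar R_i(s,t)}\big)ds\\
&+|x(T)|^2_{M_i(t)}+|\mathbb E_tx(T)|^2_{\bar M_i(t)}\Big].
\end{aligned}\tag{2}
$$
The weights are symmetric, continuous on $0\le t\le s\le T$, and satisfy
$$
Q_i,\hat Q_i,M_i,\hat M_i\ge0,\qquad R_i,\hat R_i>0. \tag{3}
$$
Since the data are deterministic, we condition on $\mathcal F_t$. Thus $x_0$ is deterministic, controls are adapted to the increments of $W$ after $t$, and $\mathbb E_t=\mathbb E$.

The follower uses his equilibrium control, given by the condition of [1, Proposition 1]. For $\tau\in[t,T]$, let $(p,\tilde p)(\cdot,\tau)$ solve
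$$
\begin{aligned}
-dp&=\big(A^\top p+C^\top\tilde p+Q_2(s,\tau)x+\bar Q_2(s,\tau)\mathbb E_\tau x\big)ds-\tilde p\,dW,\\
p(T,\tau)&=M_2(\tau)x(T)+\bar M_2(\tau)\mathbb E_\tau x(T).
\end{aligned}\tag{4}
$$
Put $r_2(\tau)=\hat R_2(\tau,\tau)$. We call $v$ the *response* to $u$ if
$$
r_2(\tau)v(\tau)+B_2^\top p(\tau,\tau)+D_2^\top\tilde p(\tau,\tau)=0\quad\text{for a.e. }\tau. \tag{5}
$$
For an exponentially discounting follower without mean-field terms, this is the ordinary best response.

**Definition 1:** The *Stackelberg plan* from $(t,x_0)$ consists of the control $u$ that minimizes $J_1$ over all controls subject to (5), together with its response $v$. The leader is *credible* if there are continuous deterministic gains $\theta_1,\theta_2$ on $[0,T]$ such that the plan from every $(t,x_0)$ satisfies $u=\theta_1x$ and $v=\theta_2x$.

A credible leader who reoptimizes at any time therefore continues his plan. The closed-loop coefficients are denoted by
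$$
a=A+B_1\theta_1+B_2\theta_2,\qquad c=C+D_1\theta_1+D_2\theta_2. \tag{6}
$$

We consider three settings. Here "scalar" means that $x,u,v$ are real and $B_1B_2\ne0$.

- **(H1)** The game is scalar, $D_1=D_2=0$, and $\hat M_1,\hat M_2>0$.
- **(H2)** The game is scalar, $(D_1,D_2)\ne(0,0)$, $\bar Q_2=\bar M_2=0$, and $M_2>0$.
- **(H3)** The dimensions are arbitrary and $C=D_1=D_2=0$.

## III. Follower's Equilibrium Control

Fix $t<T$. To treat running and terminal costs together, let $\mu$ be Lebesgue measure on $[t,T]$ plus a unit mass at $T$. Put $\mathbf Q_i(s,\tau)=Q_i(s,\tau)$ for $s<T$ and $\mathbf Q_i(T,\tau)=M_i(\tau)$, and likewise for bars and hats. The inner products for $ds\otimes\mathbb P$ and $\mu\otimes\mathbb P$ are $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_\mu$. Let $\mathcal L\chi$ be the solution of (1) with $x_0=0$, $u=0$ and $v=\chi$.

In the scalar case, let $(p^s,\tilde p^s)$ solve the homogeneous version of (4) on $[t,s]$ with $p^s(s)=x(s)$. By superposition,
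$$
\begin{aligned}
p(\sigma,\tau)&=\int_{[\sigma,T]}\big(\mathbf Q_2(s,\tau)p^s(\sigma)+\bar{\mathbf Q}_2(s,\tau)e^{A(s-\sigma)}\mathbb E_\tau x(s)\big)\mu(ds),\\
\tilde p(\sigma,\tau)&=\int_{[\sigma,T]}\mathbf Q_2(s,\tau)\tilde p^s(\sigma)\,\mu(ds).
\end{aligned}
$$
This version defines the diagonal values in (5). Itô's formula gives $\mathbb E[x(s)(\mathcal L\chi)(s)]=\mathbb E\int_t^s(B_2p^s+D_2\tilde p^s)\chi\,d\tau$. Hence (5) is equivalent to
$$
\langle r_2v,\chi\rangle+\langle x,\mathcal M\chi\rangle_\mu=0\quad\text{for all controls }\chi, \tag{7}
$$
where
$$
(\mathcal M\chi)(s)=\mathcal L[\mathbf Q_2(s,\cdot)\chi](s)+\int_t^s\bar{\mathbf Q}_2(s,\tau)e^{A(s-\tau)}B_2\chi(\tau)\,d\tau. \tag{8}
$$
Under (H3), variation of constants gives (7) with $(\mathcal M\chi)(s)=\int_t^s\hat{\mathbf Q}_2(s,\tau)e^{A(s-\tau)}B_2\chi(\tau)\,d\tau$.

**Proposition 1:** Suppose that $r_2+\mathcal L^*\mathcal M$ is invertible. Then each $u$ has a unique response, and the Stackelberg plan exists and is unique. Let $x$ be the state under $u$ and its response, and put $\psi=\mathbf Q_1(\cdot,t)x+\bar{\mathbf Q}_1(\cdot,t)\mathbb Ex$. Then $u$ is optimal if and only if some $(\eta,\zeta,\chi)$ satisfies
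$$
-d\eta=(A^\top\eta+C^\top\zeta+\psi-\mathcal M\chi)\,ds-\zeta\,dW,\qquad \eta(T)=(\psi-\mathcal M\chi)(T), \tag{9a}
$$
$$
r_2\chi=B_2^\top\eta+D_2^\top\zeta, \tag{9b}
$$
$$
R_1(\cdot,t)u+\bar R_1(\cdot,t)\mathbb Eu+B_1^\top\eta+D_1^\top\zeta=0. \tag{9c}
$$

*Proof:* The operator acting on $v$ in (7) is $r_2+\mathcal M^*\mathcal L$, the adjoint of an invertible operator. So the response is a bounded linear function of $(x_0,u)$. By (3), the leader then minimizes a uniformly convex quadratic functional.

Equations (9a) and (9b) amount to $(r_2+\mathcal L^*\mathcal M)\chi=\mathcal L^*\psi$, so they have a unique solution. Let $(\check u,\check v,\check x)$ be a variation of the control, its response and the state. By Itô's formula,
$$
\langle\psi-\mathcal M\chi,\check x\rangle_\mu=\langle B_1^\top\eta+D_1^\top\zeta,\check u\rangle+\langle r_2\chi,\check v\rangle .
$$
By (7), the last term equals $-\langle\mathcal M\chi,\check x\rangle_\mu$. Thus the left side of (9c) is half the gradient of the leader's cost. ∎

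We now verify the invertibility under (H1) or (H2). Put $\kappa_i=B_i+CD_i$. The follower's RDEs from [1] become
$$
\begin{aligned}
-\partial_sP&=(2A+C^2+\kappa_2\theta_0(s))P+Q_2,&P(T,\tau)&=M_2(\tau),\\
-\partial_sZ&=(2A+B_2\theta_0(s))Z+\bar Q_2,&Z(T,\tau)&=\bar M_2(\tau),\\
\theta_0(s)&=-\big(\kappa_2P(s,s)+B_2Z(s,s)\big)/S(s),&S(s)&=r_2(s)+D_2^2P(s,s).
\end{aligned}\tag{10}
$$
Solving the two linear equations turns (10) into a locally Lipschitz backward Volterra equation for $\theta_0$. It has a unique local solution, which continues while it is bounded.

Clearly $P\ge0$. Under (H2), $Z=0$ and $\kappa_2\theta_0\le0$. Under (H1), $\hat P=P+Z$ satisfies $-\partial_s\hat P=(2A+B_2\theta_0)\hat P+C^2P+\hat Q_2$, so $\hat P\ge0$ and $\kappa_2\theta_0=B_2\theta_0\le0$. In both cases Gronwall's inequality bounds $P$ and $Z$, so the solution is global.

For a control $\chi$, define
$$
\phi(s)=\mathcal L[P(s,\cdot)\chi](s),\qquad \bar\phi(s)=\int_t^sZ(s,\tau)e^{A(s-\tau)}B_2\chi(\tau)\,d\tau. \tag{11}
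$$
Then $\phi(T)+\bar\phi(T)=(\mathcal M\chi)(T)$. Below, $P$ and $Z$ without arguments are evaluated at $(s,s)$. By (10) and the stochastic Fubini theorem,
$$
\begin{aligned}
d(\phi+\bar\phi)={}&\big[B_2(P+Z)\chi-(A+C^2+\kappa_2\theta_0)\phi-(A+B_2\theta_0)\bar\phi-\mathcal M\chi\big]ds\\
&+(C\phi+D_2P\chi)\,dW .
\end{aligned}
$$
Set $y=\eta+\phi+\bar\phi$ and $z=\zeta+C\phi+D_2P\chi$, so that
$$
B_iy+D_iz=B_i\eta+D_i\zeta+\kappa_i\phi+B_i\bar\phi+D_iD_2P\chi . \tag{12}
$$
Equation (9a) says that $y(T)=\psi(T)$ and that $-y$ has drift $Ay+Cz+\psi+\theta_0(S\chi+\kappa_2\phi+B_2\bar\phi)$. Add an arbitrary square-integrable adapted process $\omega$ to the right side of (9b). Then (9a) and (9b) are equivalent to
$$
-dy=\big(Ay+Cz+\psi+\theta_0(B_2y+D_2z+\omega)\big)ds-z\,dW,\qquad y(T)=\psi(T), \tag{13a}
$$
$$
S\chi+\kappa_2\phi+B_2\bar\phi=B_2y+D_2z+\omega. \tag{13b}
$$
The BSDE (13a) determines $(y,z)$. Since $\mathbb E[\phi(s)^2+\bar\phi(s)^2]\le\text{const}\int_t^s\mathbb E\chi^2d\tau$, the forward Volterra equation (13b) then determines $\chi$. Taking $\psi=0$ shows that $(r_2+\mathcal L^*\mathcal M)\chi=\omega$ is uniquely solvable. This proves the following.

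**Proposition 2:** Under (H1) or (H2), Proposition 1 applies for every initial time and every horizon.

We need two more facts about a scalar closed-loop state with $x(t)=1$. First, (13a) with $\omega=0$ is solved by
$$
y=y_1x+y_0,\qquad z=cy_1x, \tag{14}
$$
where $y_1,y_0$ solve linear ordinary differential equations. In particular, $-y_0'=(A+B_2\theta_0)y_0+\bar Q_1\mathbb Ex$ and $y_0(T)=\bar M_1\mathbb Ex(T)$.

Second, $p^s(\tau)=x(\tau)\exp\int_\tau^s(A+a+Cc)$ and $\tilde p^s=cp^s$. Suppose that $\bar{\mathbf Q}_2=0$ or $C=D_1=D_2=0$. Then $\theta_2x$ is the response to $\theta_1x$ from every initial pair exactly when
$$
\begin{gathered}
r_2\theta_2=-(B_2+D_2c)\,\Pi(s,s),\\
-\partial_s\Pi=(A+a+Cc)\Pi+\hat Q_2,\qquad \Pi(T,\tau)=\hat M_2(\tau).
\end{gathered}\tag{15}
$$
Note that $\Pi>0$.

## IV. Leader's Credible Plans

### A. Uncontrolled Diffusion

Put $g=B_2^2/r_2$ and
$$
(\mathcal N_t\Lambda)(s)=\int_t^s\hat{\mathbf Q}_2(s,\tau)g(\tau)e^{\int_\tau^s(A-a)}\Lambda(\tau,t)\,d\tau .
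$$

**Proposition 3:** Under (H1), the leader is credible with gains $\theta_1,\theta_2$ if and only if the following hold.

(a) Either $C=0$, or $\bar Q_1,\bar R_1,\bar M_1,\bar Q_2,\bar M_2$ all vanish.

(b) The gains satisfy (15).

(c) For each $t<T$, the function $\Lambda(s,t)=-\hat R_1(s,t)\theta_1(s)/B_1$ is $C^1$ in $s$, and
$$
\begin{aligned}
\hat Q_1(s,t)&=-\partial_s\Lambda-(A+a+C^2)\Lambda+(\mathcal N_t\Lambda)(s),\quad s<T,\\
\hat M_1(t)&=\Lambda(T,t)+(\mathcal N_t\Lambda)(T).
\end{aligned}\tag{16}
$$

*Proof:* Assume (a). Then (b) is the follower's condition, and (9c) says that $\eta=\Lambda x$. If (9a) holds, $\Lambda=\mathbb E\eta/\mathbb Ex$ is absolutely continuous, so $\zeta=C\Lambda x$. Since $c=C$, (8) and (9b) give $\mathcal M\chi=(\mathcal N_t\Lambda)x$. Hence (9a) is equivalent to (16).

It remains to derive (a) when the leader is credible and $C\ne0$. Take $x_0=1$. By (13a), $y(t)$ is the $\mu$-integral of a positive function times
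$$
\mathbb E[x\psi]=\mathbf Q_1\operatorname{Var}x+\hat{\mathbf Q}_1(\mathbb Ex)^2 .
$$
Thus $\eta(t)=y(t)>0$, and (9c) gives $\theta_1(t)\ne0$ for every $t<T$. By (9b) and (9c), $\chi=\chi_1x+\chi_0$, where $\chi_1$ and $\chi_0$ are nonzero deterministic multiples of $R_1$ and $\bar R_1$ on $[t,T)$.

Fix $s>t$ and let $X(\tau)=e^{C(W(\tau)-W(t))}$. By (14) and (9c), $\phi(s)+\bar\phi(s)=y(s)-\eta(s)$ is affine in $X(s)$. By (11), it follows that
$$
\int_t^s\Big(w_0(\tau)\frac{X(s)}{X(\tau)}+w_1(\tau)X(\tau)\Big)d\tau=f_1X(s)+f_0
$$
for constants $f_0,f_1$. Here $w_0$ and $w_1$ are nonzero multiples of $P(s,\tau)\chi_0(\tau)$ and $Z(s,\tau)\chi_1(\tau)$.

Wiener measure has full support, so this identity holds for every positive continuous path with $X(t)=1$. Varying $X$ inside $(t,s)$ gives $w_1(\tau)=w_0(\tau)X(s)/X(\tau)^2$ for every such path. Hence $w_0=w_1=0$.

Therefore $Z=0$, so $\bar{\mathbf Q}_2=0$ and $P>0$. It follows that $\chi_0=0$, so $\bar R_1=0$. Now $y=\eta+\phi$ is a multiple of $x$. Thus $y_0=0$, which gives $\bar{\mathbf Q}_1=0$. ∎

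We call the leader a *discounting leader* if
$$
\hat Q_1(s,t)=\delta(s,t)q_1(s),\qquad \hat R_1(s,t)=\delta(s,t)r_1(s),\qquad \delta(t,t)=1, \tag{17}
$$
with $\delta$ and $\partial_s\delta$ continuous. His instantaneous discount rate is $\rho(t)=-\partial_s\delta(t,t)$, and we put $m=\hat M_1(T)$. Given $(q_1,r_1,\rho,m)$, consider
$$
\begin{aligned}
-Y'&=(A+a+C^2-\rho)Y+q_1,&Y(T)&=m,\\
-\partial_s\Pi&=(A+a+C^2)\Pi+\hat Q_2,&\Pi(T,\tau)&=\hat M_2(\tau),\\
a&=A-B_1^2Y/r_1-g\,\Pi(s,s).
\end{aligned}\tag{18}
$$
Any local solution has $Y,\Pi>0$ and hence $a\le A$. As for (10), there is therefore a unique global solution. Define the nonnegative kernel
$$
w(s,\tau)=\hat{\mathbf Q}_2(s,\tau)\,g(\tau)\,\frac{Y(\tau)}{Y(s)}\,e^{\int_\tau^s(A-a)} .
$$

**Theorem 1:** Assume (H1) and condition (a) of Proposition 3. A discounting leader is credible if and only if, for $t\le s<T$,
$$
\partial_s\delta(s,t)=-\rho(s)\delta(s,t)+\int_t^sw(s,\tau)\delta(\tau,t)\,d\tau, \tag{19}
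$$
$$
\hat M_1(t)=m\Big(\delta(T,t)+\int_t^Tw(T,\tau)\delta(\tau,t)\,d\tau\Big). \tag{20}
$$
For all continuous $q_1\ge0$, $r_1>0$ and $\rho$, and every $m>0$, there is exactly one credible pair $(\delta,\hat M_1)$. Its gains are $\theta_1=-B_1Y/r_1$ and $\theta_2=-B_2\Pi(s,s)/r_2$. If $\hat Q_2>0$, it is strictly present biased:
$$
\delta(s,t)>\delta(s,\tau)\,\delta(\tau,t)\qquad\text{for }t<\tau<s .
$$

*Proof:* Let the leader be credible and put $Y=-r_1\theta_1/B_1$. Then $\Lambda=\delta Y$, and $Y$ is $C^1$. Setting $t=s$ in the first line of (16) gives the equation for $Y$ in (18). Letting $t\uparrow T$ in the second line gives $Y(T)=m$. Together with (15), this shows that $(Y,\Pi)$ solves (18).

Once (18) holds, substituting $\Lambda=\delta Y$ shows that (16) is equivalent to (19) and (20). By Proposition 3, this proves both directions.

The kernel $w$ depends on the leader only through $(q_1,r_1,\rho,m)$. So (19) is a linear Volterra equation, with a unique solution satisfying $\delta(t,t)=1$. It has $-\partial_s\delta(t,t)=\rho(t)$. After multiplication by $\exp\int_t^s\rho$, its Picard iterates are at least $1$. Hence $\delta>0$ and $\hat M_1>0$, as (3) and (H1) require.

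Finally, $\delta(\cdot,t)-\delta(\cdot,\tau)\delta(\tau,t)$ vanishes at $\tau$. It solves (19) from initial time $\tau$ with the additional forcing $\int_t^\tau w(s,\sigma)\delta(\sigma,t)\,d\sigma$. This forcing is positive when $\hat Q_2>0$, and hence so is the solution. ∎

System (18) describes the open-loop Nash game between the follower and a player with weights $(q_1,r_1,m)$ and discount factor $\exp(-\int_t^s\rho)$. Indeed, that player's adjoint process is $Yx\exp(-\int_t^s\rho)$. So a credible discounting leader acts exactly like a time-consistent Nash player. Moreover, (19) gives
$$
-\partial_s\log\delta(s,t)=\rho(s)-\frac{B_2^2\hat Q_2(s,s)}{r_2(s)}(s-t)+o(s-t).
$$
To first order, the amount of present bias that he needs depends only on the follower.

Strotz's theorem concerns functions of the delay $s-t$, so we turn to that case. Let $q_1,r_1,\rho,r_2$ be constant, and let $\hat Q_2(s,t)=q_2\delta_2(s-t)$ with $q_2>0$ and $\delta_2(0)=1$. Write $\tilde\delta_i$ for the Laplace transform of $\delta_i$.

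We call the game *stationary* if $m$ and $\hat M_2$ are the tails of a constant solution of (18). That is, for some $\lambda>0$ and $\ell=\lambda-2A-C^2$,
$$
m=\frac{q_1}{\rho+\ell},\qquad \hat M_2(t)=q_2\int_0^\infty e^{-\ell\sigma}\delta_2(T-t+\sigma)\,d\sigma,\qquad \lambda=\frac{B_1^2m}{r_1}+gq_2\tilde\delta_2(\ell). \tag{21}
$$
Then $Y=m$, $a=A-\lambda$, and $w(s,\tau)=gq_2\delta_2(s-\tau)e^{\lambda(s-\tau)}$ for $s<T$. By (19), the credible discount function is $\delta_1(s-t)$, where
$$
\tilde\delta_1(z)=\frac1{z+\rho-gq_2\,\tilde\delta_2(z-\lambda)}. \tag{22}
$$
Without a follower ($g=0$), this formula gives Strotz's $e^{-\rho(s-t)}$.

**Corollary 1:** In the setting of Theorem 1, the following hold.

(i) Let the game be stationary, and let $\delta_2$ be a convex combination, with positive coefficients, of exponentials with rates $\rho_1<\dots<\rho_N$. Then $\delta_1$ is such a combination of exactly $N+1$ exponentials. Their rates, which may be negative, satisfy
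$$
\varrho_0<\rho_1-\lambda<\varrho_1<\dots<\rho_N-\lambda<\varrho_N .
$$
The mixing distribution has mean $\rho$ and variance $B_2^2q_2/r_2$.

(ii) Let $\delta_1(\sigma)=\int e^{-\varrho\sigma}\pi(d\varrho)$, where $\pi$ is a probability measure on $[0,\infty)$ with finite positive variance. For any $A,B_1,B_2,C,r_1,r_2$, there is a stationary game in which $\delta_1$ is credible and $\delta_2$ is a mixture of decaying exponentials. This covers every hyperbolic function $(1+k\sigma)^{-\alpha}$ with $k,\alpha>0$.

*Proof:* (i) The denominator of (22) has $N$ real poles. It increases from $-\infty$ to $+\infty$, with positive derivative, on each of the $N+1$ complementary intervals. So $\tilde\delta_1$ has $N+1$ simple interlacing poles with positive residues, and by degree no others. The moments follow from $\delta_1(0)=1$, $\delta_1'(0)=-\rho$ and $\delta_1''(0)=\rho^2+gq_2$.

(ii) Let $\rho$ be the mean of $\pi$. The Nevanlinna representation for measures of finite variance [21, Proposition 2.2] gives a positive measure $\pi_1$ of mass $\operatorname{Var}\pi$ such that
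$$
\frac1{\tilde\delta_1(z)}=z+\rho-\int\frac{\pi_1(d\varrho)}{z+\varrho}.
$$
The left side is real and analytic for $z>0$, so $\pi_1$ is supported in $[0,\infty)$. Define $q_2$ and $\delta_2$ by $gq_2\delta_2(\sigma)=\int e^{-(\varrho+\lambda)\sigma}\pi_1(d\varrho)$. Then (22) holds.

For large $\lambda$, we have $\ell>0$ and $gq_2\tilde\delta_2(\ell)<\lambda$. So (21) defines positive $m$, $q_1$ and $\hat M_2$. Hyperbolic functions correspond to gamma distributions $\pi$. ∎

### B. Controlled Diffusion

Assume (H2). Dividing the follower's cost at time $t$ by $M_2(t)$ does not change his response, so we normalize $M_2\equiv1$. We impose the nondegeneracy condition
$$
\kappa_2\ne0,\qquad K(s):=\kappa_1+D_1D_2\theta_0(s)\ne0\quad\text{for a.e. }s. \tag{23}
$$
The first part says that the follower reacts to the state. The second says that $\phi$, which accounts for his anticipation, does not drop out of the leader's condition (9c).

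When $D_2\ne0$ and $\theta_2$ does not vanish, put
$$
\begin{gathered}
\beta=\frac{B_2}{D_2},\qquad A_0=A-\beta C,\qquad \gamma=(B_1-\beta D_1)\theta_1,\qquad \nu=\frac{Cr_2}{B_2D_2},\\
V=\frac{D_1\theta_1}{D_2\theta_2}\Pi(s,s),\qquad U=\Pi(s,s)+V,\\
\mathcal E(s,t)=e^{-\int_t^s\gamma},\qquad \bar{\mathcal E}(s,t)=e^{-\int_t^s(\gamma+\beta c)}.
\end{gathered}\tag{24}
$$

**Theorem 2:** Assume (H2), $M_2\equiv1$ and (23).

(i) If $D_1D_2=0$, every credible leader has $\theta_1\equiv0$.

(ii) Let $D_1D_2\ne0$, and let $\theta_1,\theta_2$ be continuous gains such that $\theta_1\theta_2c$ vanishes nowhere. The leader is credible with these gains if and only if $Q_2(s,t)=q_2(s)$ is independent of $t$, (15) holds, $V$ and $\nu$ are $C^1$, and for each $t<T$ there is $k=k(t)\ne0$ with
$$
\begin{aligned}
Q_1&=k\mathcal E\big(\gamma U-V'-(A+a+Cc)V\big),&\bar Q_1&=k\bar{\mathcal E}\big(q_2+\nu'+(A+A_0)\nu\big),\\
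R_1&=-k\mathcal E\,U(B_1+D_1c)/\theta_1,&\bar R_1&=k\bar{\mathcal E}\,B_1\nu/\theta_1,\\
M_1&=k\mathcal E(T,t)V(T),&\bar M_1&=k\bar{\mathcal E}(T,t)(1-\nu(T)).
\end{aligned}\tag{25}
$$

(iii) Let $D_1D_2\neq0$, $Q_2=q_2(s)$ and $r_2\in C^1$. Put $\Delta=(B_1D_2-B_2D_1)/(D_1\kappa_2)$. If $\Delta>0$, or if $\Delta=C=0$, then leaders as in (ii) that satisfy (3) exist on every horizon.

*Proof:* See Appendix A. ∎

Since $\mathcal E(s,t)=\mathcal E(s,0)/\mathcal E(t,0)$, the weights in the left column of (25) depend on $t$ only through a common factor. On their own they describe time-consistent preferences. The right column never vanishes entirely: $\bar R_1\ne0$ if $C\ne0$, and $\bar M_1\ne0$ if $C=0$.

Thus the roles of the first two causes are reversed. With uncontrolled noise, the leader's mean-field terms rule out credibility. In the setting of Theorem 2(ii), they are indispensable.

### C. Multidimensional Games

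Under (H3), we measure the strength of the follower by
$$
\varepsilon=\sup_{\tau\le s\le T}|\mathcal K(s,\tau)|,\qquad \mathcal K(s,\tau)=\hat{\mathbf Q}_2(s,\tau)e^{A(s-\tau)}B_2r_2(\tau)^{-1}.
$$

**Theorem 3:** Assume (H3), with $B_1$ of full column rank. Let $Q,R,M$ be positive definite, and let $Y$ solve
$$
-Y'=A^\top Y+YA-YB_1R^{-1}B_1^\top Y+Q,\qquad Y(T)=M.
$$
Suppose that $R^{-1}B_1^\top Y(s)B_1$ has simple eigenvalues for every $s$, which is automatic for a single input. Then there are $\varepsilon_0,L>0$, independent of the follower's weights, with the following property.

Against every follower with $\varepsilon\le\varepsilon_0$, there is a credible leader without mean-field terms whose gain is $\theta_1=-R^{-1}B_1^\top Y$ and whose weights satisfy
$$
|Q_1(s,t)-Q|+|R_1(s,t)-R|+|M_1(t)-M|\le L\varepsilon .
$$

*Proof:* See Appendix B. ∎

## V. Examples

*Example 1 (discounting).* Let $\dot x=u+v$ and $h=T-t$. Consider
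$$
\begin{aligned}
J_2&=\int_t^Te^{-3(s-t)}(x^2+v^2)\,ds+\tfrac14e^{-3h}x(T)^2,\\
J_1&=\int_t^T\frac{e^{-(s-t)}+e^{-3(s-t)}}2\Big(\tfrac94x^2+u^2\Big)ds+\tfrac34e^{-2h}\big(\cosh h+\tfrac14\sinh h\big)x(T)^2 .
\end{aligned}
$$
This game is stationary with $\lambda=1$ and $\rho=2$. The Stackelberg plan from every initial pair is $u=-\frac34x$, $v=-\frac14x$.

To check (9) directly, take $t=0$ and $x=e^{-s}$. Then $\eta=\chi=\frac34e^{-3s}\cosh s$. Also $\mathcal M\chi=\frac34e^{-3s}\sinh s$ for $s<T$, and $(\mathcal M\chi)(T)=\frac3{16}e^{-3T}\sinh T$. The strategic term $\mathcal M\chi$ is strictly positive after the initial time, and the present bias offsets it exactly.

*Example 2 (mean field).* Let $dx=(u+v)(ds+dW)$ and $J_2=\mathbb E_t[\int_t^Tv^2ds+x(T)^2]$. Let $U'=U^2/(1+U)$ with $U(T)=2$. By Theorem 2(ii), the leader with cost
$$
J_1=\mathbb E_t\Big[2\int_t^Tu^2ds+x(T)^2\Big]+\frac2{U(t)}\big(\mathbb E_tx(T)\big)^2
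$$
is credible, with $\theta_1=\theta_2=-U/(2+2U)$.

## VI. Conclusions

Initial-time dependence and mean-field terms can exactly offset the strategic time inconsistency of a Stackelberg leader. In scalar games with uncontrolled diffusion, a renewal equation describes the cancellation by discounting. When both players control the diffusion, under the assumptions of Theorem 2, the cancellation comes from mean-field terms.

We have not treated controlled diffusion with mean-field state weights for the follower, or the case in which $\theta_1\theta_2c$ has zeros in Theorem 2(ii). In higher dimensions we have proved existence only for deterministic games with weak followers. Whether every strong follower admits a credible leader who acts remains open.

## Appendix A: Proof of Theorem 2

In Steps 1–4, the leader is credible. We fix $t<T$ with $\theta_1(t)\ne0$, take $x_0=1$, and write $\mathcal X(s)=\operatorname{span}\{x(s),1\}\subset L^2(\Omega)$. Under (H2), $\bar\phi=0$ and $P>0$.

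*Step 1: the multiplier is affine in the state.* By (13b) with $\omega=0$, $\chi$ has a continuous version. By (14), $S\chi+\kappa_2\phi\in\mathcal X(s)$. By (9c) and (12), also $\kappa_1\phi+D_1D_2P\chi\in\mathcal X(s)$. Eliminating $\chi$ gives $K\phi\in\mathcal X(s)$. Hence $\phi(s)\in\mathcal X(s)$ for a.e. $s$, by (23).

If $c(t)\ne0$, then $\operatorname{Var}x(s)>0$ for all $s>t$. The functions $f=\operatorname{Cov}(\phi,x)/\operatorname{Var}x$ and $f_0=\mathbb E\phi-f\,\mathbb Ex$ are then $C^1$ on $(t,T]$. By continuity, $\phi=fx+f_0$ on all of $(t,T]$. Comparing diffusion coefficients gives
$$
C\phi+D_2P\chi=fcx. \tag{A.1}
$$

We also use the following fact. If $D_2=0$ and $\phi=0$ on $[t,t']$, then $\chi=0$ there. Indeed, let $\Phi$ solve (1) with zero controls and $\Phi(t)=1$. Then $\int_t^sP(s,\tau)\chi(\tau)\Phi(\tau)^{-1}d\tau=0$. Since $P(s,s)>0$, differentiation gives a homogeneous Volterra equation of the second kind.

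*Step 2: $c$ cannot vanish on an interval $[t,t']$.* If it did, $x$ and $\phi$ would be deterministic there, so $C\phi+D_2P\chi=0$. If $D_2\ne0$, this Volterra equation gives $\chi=0$ on $[t,t']$. If $D_2=0$, then $C=-D_1\theta_1(t)\ne0$, so $\phi=0$ and again $\chi=0$.

In either case $\zeta=z=0$ on $[t,t']$, and (9b) gives $\eta=0$. Then (9c) gives $\hat R_1\theta_1=0$, a contradiction.

Consequently, if $\theta_1\not\equiv0$, we can choose $t$ with $\theta_1(t)c(t)\ne0$. We do so below. In part (ii), every $t<T$ has this property.

*Step 3: the case $D_2=0$.* Equation (A.1) gives $fD_1\theta_1=0$ and $Cf_0=0$. So $f=0$ on some interval $(t,t']$ on which $\theta_1\ne0$.

If $C\ne0$, then $\phi=0$ and $\chi=0$ on this interval. If $C=0$, then $\Phi$ is deterministic, and the last fact of Step 1 applied to $\chi-\mathbb E\chi$ shows that $\chi$ is deterministic. In both cases $\eta=r_2\chi/B_2$ is deterministic and $\zeta=0$. By (9c), $R_1\theta_1x$ is deterministic, a contradiction. This proves (i) for $D_2=0$.

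*Step 4: the case $D_2\ne0$.* If $D_1=0$, (15) gives $(r_2+D_2^2\Pi)\theta_2=-\kappa_2\Pi$. So $\theta_2$ vanishes nowhere, and neither does $c=D_2\theta_2$ when $C=0$. In part (ii), these properties are assumed. In both situations, (15) shows that $B_2+D_2c$ vanishes nowhere.

Define
$$
\phi_*=e^{A_0(s-t)}-\mathcal Ex,\qquad \chi_*=-\frac{(c-C)\mathcal Ex+Ce^{A_0(s-t)}}{D_2}.
$$
Since $a-\gamma=A_0+\beta c$, Itô's formula gives $\mathcal L\chi_*=\phi_*$. Also $\chi_*(s)\ne0$ in $L^2(\Omega)$ for every $s>t$, because $x(s)$ is not deterministic and $C$ and $c(s)$ are not both zero.

*Claim.* If $(\mathcal L\omega)(s)\in\mathcal X(s)$, then $\omega$ is a constant multiple of $\chi_*$ on $[t,s]$.

To see this, put $X=\mathcal L\omega$ and $\Sigma=CX+D_2\omega$. Then $dX=(A_0X+\beta\Sigma)\,d\tau+\Sigma\,dW$. The processes $e^{A_0(\tau-t)}$ and $\mathcal Ex$ solve the same linear BSDE, and their values at $s$ span $\mathcal X(s)$. By uniqueness, $X$ is a linear combination of them. Both equal $1$ at $t$ and $X(t)=0$, so $X$ is a multiple of $\phi_*$. The claim follows from $D_2\omega=\Sigma-CX$.

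Apply the claim to $\phi(s)=\mathcal L[P(s,\cdot)\chi](s)$. For $s=T$, it gives $\chi=k\chi_*$ for a constant $k$. If $k=0$, then $(\eta,\zeta)=(y,z)$, and (9b) gives $(B_2+D_2c)y_1=0$. So $y_1=0$, and the coefficient of $x$ in (9c) gives $R_1\theta_1=0$, a contradiction. Hence $k\ne0$.

For general $s$, the claim now shows that $P(s,\tau)$ is independent of $\tau\in[t,s]$. By (10), the same is true of $Q_2(s,\tau)=:q_2(s)$, and hence of $\Pi(s,\tau)$. Therefore
$$
(\mathcal M\chi)(s)=kq_2(s)\phi_*(s)\quad(s<T),\qquad (\mathcal M\chi)(T)=k\phi_*(T).
$$
Moreover, $\eta=y-kP\phi_*=\eta_1x+\eta_0$ with $C^1$ coefficients, and $\zeta=c\eta_1x$. Comparing coefficients in (9b) and using (15), we find
$$
\eta_1=k\mathcal EU,\qquad \eta_0=-k\nu e^{A_0(s-t)}. \tag{A.2}
$$
Thus $V$ and $\nu$ are $C^1$. The coefficients of $x$ and $1$ in (9a) and (9c) give
$$
\begin{aligned}
-\eta_1'&=(A+a+Cc)\eta_1+Q_1+kq_2\mathcal E,& -\eta_0'&=A\eta_0+\bar Q_1\mathbb Ex-kq_2e^{A_0(s-t)},\\
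\eta_1(T)&=M_1+k\mathcal E(T,t),& \eta_0(T)&=\bar M_1\mathbb Ex(T)-ke^{A_0(T-t)},\\
R_1\theta_1&=-(B_1+D_1c)\eta_1,& \bar R_1\theta_1\mathbb Ex&=-B_1\eta_0 .
\end{aligned}\tag{A.3}
$$
Substitute (A.2), and use (15) and $e^{A_0(s-t)}=\bar{\mathcal E}\,\mathbb Ex$. The result is (25), with its middle row multiplied by $\theta_1$.

If $D_1=0$, then $V=0$ and $\gamma=B_1\theta_1$. These equations then give $Q_1+R_1\theta_1^2=0$, which contradicts (3). This completes (i). If $D_1\neq0$, we have proved necessity in (ii).

*Step 5: sufficiency in (ii).* By (15), $\theta_2x$ is the response to $\theta_1x$. Take $\chi=k\chi_*$, and define $\eta=\eta_1x+\eta_0$ and $\zeta=c\eta_1x$ by (A.2). Then (9b) holds. Equations (25) give (A.3), and hence (9a) and (9c). By Proposition 1, the plan is optimal for $x_0=1$, and by linearity for every $x_0$.

*Step 6: proof of (iii).* Let $\kappa=\kappa_2/D_2=\beta+C$ and $h=D_2^2/r_2$. Then $K=D_1\kappa\,(\Delta+(1+hP)^{-1})$, so the second part of (23) is automatic when $\Delta\geq0$.

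For constants $q\ge0$ and $m>0$, solve
$$
\begin{aligned}
-V'&=(\alpha+\Delta\kappa^2h\Pi/\Gamma)V+q,&V(T)&=m,\\
-\Pi'&=(\alpha-\Delta\kappa^2hV/\Gamma)\Pi+q_2,&\Pi(T)&=1,
\end{aligned}
$$
where $U=V+\Pi$, $\Gamma=1+hU$ and $\alpha=2A+C^2-\kappa^2hU/\Gamma$. Both unknowns stay positive, so the expressions in parentheses are bounded and the solution is global. Adding the equations gives $U\ge me^{-(2|A|+\kappa^2)T}$.

Define the gains by $D_1\theta_1=-\kappa hV/\Gamma$ and $D_2\theta_2=-\kappa h\Pi/\Gamma$. Then
$$
c=-\beta+\kappa/\Gamma,\qquad \gamma=-\Delta\kappa^2hV/\Gamma,\qquad A+a+Cc=\alpha+\gamma .
$$
So (15) holds, and $V$ agrees with (24). With $k=1$, (25) gives $Q_1=q\mathcal E$, $M_1=m\mathcal E(T,t)$, and
$$
R_1=\frac{\mathcal E\Gamma}{hV}\,D_1^2U\Big(\Delta+\frac1\Gamma\Big),\qquad
\bar R_1=-\frac{\bar{\mathcal E}\Gamma}{hV}\,\frac{B_1D_1\nu}{\kappa}.
$$
If $C=0$ and $\Delta\ge0$, then $\nu=0$ and $c\ne0$, and (3) holds for all $q$ and $m$.

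Now let $\Delta>0$. Since $c$ lies between $C$ and $-\beta$, the ratio $\bar{\mathcal E}/\mathcal E$ is bounded independently of $q$ and $m$. So large $q$ gives $\hat Q_1\ge0$. Large $m$ makes $U$ uniformly large, which gives $\hat M_1>0$, $\hat R_1>0$, and $c$ close to $-\beta\ne0$. ∎

## Appendix B: Proof of Theorem 3

All constants below depend only on $A,B_1,B_2,Q,R,M,T$. Since $\|\mathcal Mr_2^{-1}\|=O(\varepsilon)$, Proposition 1 applies for small $\varepsilon$.

*Step 1: the follower's gain.* Let $\Psi$ solve the linear backward Volterra equation
$$
\Psi'(\tau)=(A+B_1\theta_1(\tau))\Psi(\tau)-B_2\int_{[\tau,T]}\mathcal K(s,\tau)^\top\Psi(s)\,\mu(ds),\qquad \Psi(T)=I .
$$
By Gronwall's inequality, $\Psi$ is within $O(\varepsilon)$ of a fundamental matrix of $A+B_1\theta_1$. So it is invertible for small $\varepsilon$. Put
$$
\theta_2(\tau)=-\int_{[\tau,T]}\mathcal K(s,\tau)^\top\Psi(s)\,\mu(ds)\;\Psi(\tau)^{-1}=O(\varepsilon).
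$$
This gain is continuous. The closed-loop state is $x=\Psi\Psi(t)^{-1}x_0$, and $v=\theta_2x$ satisfies (5).

*Step 2: reduction to a symmetry problem.* Try $\eta=\Lambda(s,t)x$ and $\zeta=0$. Put
$$
(\mathcal N_t\Lambda)(s)=\int_{t\wedge s}^s\mathcal K(s,\tau)B_2^\top\Lambda(\tau,t)\Psi(\tau)\Psi(s)^{-1}d\tau .
$$
Then (9) holds if
$$
\begin{gathered}
Q_1=-\partial_s\Lambda-A^\top\Lambda-\Lambda a+\mathcal N_t\Lambda\quad(s<T),\\
M_1=\Lambda(T,t)+(\mathcal N_t\Lambda)(T),\qquad R_1\theta_1+B_1^\top\Lambda=0.
\end{gathered}\tag{B.1}
$$
The first two equations will define $Q_1$ and $M_1$. We must choose $\Lambda$ and $R_1$ so that the third holds and all three weights are symmetric.

*Step 3: an algebraic fact.* For $H\in\mathbb R^{n\times n}$ and symmetric $G$, let
$$
\mathcal T_s(H,G)=\big(\operatorname{skew}H,\;B_1^\top H+G\theta_1(s)\big).
$$
We show that $\mathcal T_s$ attains every pair $(\Omega,F)$ with $\Omega$ skew. Write $H=\Omega+\Sigma$ with $\Sigma$ symmetric. Since $B_1$ has full column rank, the equation $B_1^\top\Sigma=F-B_1^\top\Omega-G\theta_1$ has a symmetric solution exactly when
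$$
(F-B_1^\top\Omega)B_1+G\Xi\quad\text{is symmetric},\qquad \Xi=R^{-1}B_1^\top YB_1 .
$$
Write $\Xi=E\operatorname{diag}(d_i)E^{-1}$, with real and distinct $d_i$. The $(i,j)$ entry of $E^\top\operatorname{skew}(G\Xi)E$ is $\frac12(d_j-d_i)(E^\top GE)_{ij}$. So a suitable $G$ exists.

Thus $\mathcal T_s$ is surjective, and its right inverse $\mathcal T_s^*(\mathcal T_s\mathcal T_s^*)^{-1}$ is $C^1$ in $s$. Denote the value of this inverse at $(\Omega,0)$ by $(H_s[\Omega],G_s[\Omega])$.

*Step 4: the correction.* For a skew matrix function $\Omega(\cdot,t)$, set
$$
\Lambda=Y+H_s[\Omega],\qquad R_1=R+G_s[\Omega].
$$
The third equation of (B.1) holds, and $\operatorname{skew}\Lambda=\Omega$. The matrix $A^\top Y+Y(A+B_1\theta_1)=-Y'-Q$ is symmetric. Hence $Q_1$ and $M_1$ are symmetric exactly when
$$
\begin{aligned}
\partial_s\Omega&=\operatorname{skew}\big(-A^\top H_s[\Omega]-H_s[\Omega]a-YB_2\theta_2+\mathcal N_t\Lambda\big),\quad s<T,\\
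\Omega(T,t)&=-\operatorname{skew}(\mathcal N_t\Lambda)(T).
\end{aligned}\tag{B.2}
$$
This is a linear equation whose local part has bounded coefficients. Its nonlocal part and its forcing are $O(\varepsilon)$, and they depend continuously on $t$ in the supremum norm. Variation of constants therefore turns (B.2) into a contraction on $C[0,T]$ for small $\varepsilon$.

The solution is continuous in $t$ and satisfies $\Omega=O(\varepsilon)$. By (B.2), $\partial_s\Omega$ extends continuously to $s=T$, is jointly continuous, and is $O(\varepsilon)$. The weights given by (B.1), with $Q_1$ extended by continuity, are thus continuous, symmetric and within $O(\varepsilon)$ of $(Q,R,M)$. For small $\varepsilon$ they are positive definite, and Proposition 1 shows that the leader is credible. ∎

## References

[1] J. Moon and H. J. Yang, "Linear-quadratic time-inconsistent mean-field type Stackelberg differential games: Time-consistent open-loop solutions," arXiv:1911.04110, 2019.

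[2] R. H. Strotz, "Myopia and inconsistency in dynamic utility maximization," *Rev. Econ. Stud.*, vol. 23, 1955–1956.

[3] Y. Hu, H. Jin, and X. Y. Zhou, "Time-inconsistent stochastic linear-quadratic control," *SIAM J. Control Optim.*, vol. 50, 2012.

[4] J. Yong, "Linear-quadratic optimal control problems for mean-field stochastic differential equations: Time-consistent solutions," *Trans. Amer. Math. Soc.*, vol. 369, 2017.

[5] M. Simaan and J. B. Cruz, Jr., "Additional aspects of the Stackelberg strategy in nonzero-sum games," *J. Optim. Theory Appl.*, vol. 11, 1973.

[6] F. Kydland, "Noncooperative and dominant player solutions in discrete dynamic games," *Int. Econ. Rev.*, vol. 16, 1975.

[7] J. Yong, "A leader-follower stochastic linear quadratic differential game," *SIAM J. Control Optim.*, vol. 41, 2002.

[8] Y. Lin, X. Jiang, and W. Zhang, "An open-loop Stackelberg strategy for the linear quadratic mean-field stochastic differential game," *IEEE Trans. Autom. Control*, vol. 64, 2019.

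[9] Q. Lü, B. Ma, and H. Wang, "Stackelberg stochastic linear-quadratic differential games: A closed-loop equilibrium approach," arXiv:2604.22317, 2026.

[10] Y.-H. Ni, L. Liu, and X. Zhang, "Deterministic dynamic Stackelberg games: Time-consistent open-loop solution," arXiv:2203.04103, 2022.

[11] H. Wang, J. Yong, and C. Zhou, "Optimal controls for forward-backward stochastic differential equations: Time-inconsistency and time-consistent solutions," arXiv:2209.08994, 2022.

[12] D. Xie, "On time inconsistency: A technical issue in Stackelberg differential games," *J. Econ. Theory*, vol. 76, 1997.

[13] K. Mino, "On time consistency in Stackelberg differential games," MPRA Paper 17028, 2001.

[14] L. Karp and I. H. Lee, "Time-consistent policies," *J. Econ. Theory*, vol. 112, 2003.

[15] K. Rogoff, "The optimal degree of commitment to an intermediate monetary target," *Quart. J. Econ.*, vol. 100, 1985.

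[16] G. A. Calvo and M. Obstfeld, "Optimal time-consistent fiscal policy with finite lifetimes," *Econometrica*, vol. 56, 1988.

[17] A. Marcet and R. Marimon, "Recursive contracts," *Econometrica*, vol. 87, 2019.

[18] M. Sáez-Martí and J. W. Weibull, "Discounting and altruism to future decision-makers," *J. Econ. Theory*, vol. 122, 2005.

[19] J. F. C. Kingman, *Regenerative Phenomena*. Wiley, 1972.

[20] I. Ekeland and T. A. Pirvu, "Investment and consumption without commitment," *Math. Financ. Econ.*, vol. 2, 2008.

[21] H. Maassen, "Addition of freely independent random variables," *J. Funct. Anal.*, vol. 106, 1992.
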